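# Joint time-vertex stationarity by counting dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Loukas and Perraudin: a periodic process on a graph is jointly wide-sense stationary exactly when it is stationary, in the multivariate sense, both in time and over the vertices. The original proof treats the two implications separately, with one Fourier sum for each. We obtain both at once by counting. For $T$ timesteps and $M$ distinct Laplacian eigenvalues, the two multivariate hypotheses leave the covariance at most $MT$ degrees of freedom, and joint filters already supply that many. The argument covers every weighted undirected graph, whether or not it is connected or has repeated eigenvalues.

**Keywords:** joint stationarity, time-vertex processes, graph filters, block circulant matrices

## 1 Introduction

A process observed on $N$ vertices during $T$ timesteps has a covariance matrix with $N^2T^2$ entries, too many to learn from a few realizations. Two hypotheses reduce this number. Stationarity in time asks that the covariance between two snapshots depend only on their lag. Stationarity over the vertices asks that it be a filter of the underlying graph.

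Loukas and Perraudin [1] proposed a third hypothesis, *joint stationarity*, under which the whole covariance is a single filter in graph and temporal frequency. Their main structural result [1, Theorem 1] says that the third hypothesis is precisely the conjunction of the first two.

### 1.1 Contributions

We give a simpler proof of this theorem in its full generality. The proof in [1] has three steps:

1. It expands the blocks of a general joint filter as Fourier sums.
2. For the converse, it builds a candidate spectral density from a second Fourier sum.
3. It uses the fact that the two sums invert one another.

We need the first step only for a filter that passes a single frequency, where there is no sum to expand. A count of parameters replaces the other two, so the converse needs no separate argument and no density is constructed. The theorem was elementary to begin with, and the saving is correspondingly modest. Only the definitions are taken from [1].

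For completeness, Section 4 also derives the two estimation theorems of [1] from one identity. No new idea is claimed there.

### 1.2 Related work

*Graph signal processing.* Stationarity of a single graph signal goes back to [2–4]. The conference precursor [5] of [1] shows that joint stationarity implies univariate stationarity in each domain. Jian and Tay [6] extend that implication to signals with values in a Hilbert space, assuming a simple spectrum. Other authors start from different definitions. Isufi et al. [7] ask that the joint Fourier basis diagonalize the covariance, Jalili and Chi [8] ask for invariance under a bivariate translation, and Kurokawa et al. [9] compare several notions on Cartesian product graphs. The closest earlier proof known to us is the one in [1].

*Linear algebra.* The theorem could also be assembled from two textbook results: the diagonalization of all circulant matrices by the discrete Fourier transform [10], and the formula for intersections of tensor products of subspaces [11]. We invoke neither. Our device, comparing a space of patterned matrices with a span of projectors through their dimensions, is itself classical. It is familiar for circulants and, more generally, for the Bose–Mesner algebra of an association scheme [12]. What we contribute is its application to the present theorem.

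## 2 Preliminaries

**General notation.** We write $j$ for the imaginary unit, $A^*$ for the conjugate transpose, $\otimes$ for the Kronecker product and $\mathbf 1$ for an all-ones vector. An $NT\times NT$ matrix $A$ is viewed as a $T\times T$ array of $N\times N$ blocks $A_{s,t}$. It is *block circulant* if $A_{s,t}$ depends only on $s-t$ modulo $T$.

**Harmonic time-vertex analysis.** Let $L_G$ be the Laplacian of a weighted undirected graph on $N$ vertices, with orthonormal eigenvectors $u_1,\dots,u_N$ and eigenvalues $\lambda_1,\dots,\lambda_N$. Throughout, $\lambda$ ranges over the $M$ *distinct* eigenvalues, and

$$P_\lambda=\sum_{n:\ \lambda_n=\lambda}u_nu_n^*$$

is the projector onto the corresponding eigenspace.

Likewise, $\omega$ ranges over the $T$ angular frequencies $\omega_\tau=2\pi(\tau-1)/T$, where $\tau=1,\dots,T$. The vectors $f_\omega$ with entries $f_\omega[t]=e^{j\omega t}/\sqrt T$ form the orthonormal discrete Fourier basis of $\mathbb C^T$. The products $f_\omega\otimes u_n$ form the orthonormal *joint Fourier basis* of $\mathbb C^{NT}$.

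**Joint time-vertex filtering.** A *graph filter* is a matrix $\gamma(L_G)=\sum_\lambda\gamma(\lambda)P_\lambda$. The *joint filter* with response $h$ is the matrix that multiplies each $f_\omega\otimes u_n$ by $h(\lambda_n,\omega)$. As in [1], it is denoted by $h(L_G,L_T)$, with the understanding that the second argument of $h$ is the angular frequency. Thus

$$h(L_G,L_T)=\sum_{\lambda,\omega}h(\lambda,\omega)\,Q_{\lambda,\omega},\qquad Q_{\lambda,\omega}=f_\omega f_\omega^*\otimes P_\lambda. \tag{1}$$

Only the $MT$ values of $h$ appearing in (1) matter, and by definition they are the eigenvalues of the filter. In particular, the sum vanishes only if all of them do, so the matrices $Q_{\lambda,\omega}$ are linearly independent.

We allow complex responses. This creates no additional real graph filters: if $\gamma(L_G)$ is real, then so is $\gamma(\lambda)=u^*\gamma(L_G)u$, where $u$ is a real unit eigenvector for $\lambda$.

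## 3 Joint Time-Vertex Stationarity

Consider a real random matrix $X=[x_1,\dots,x_T]$ of size $N\times T$ with finite second moments. Let $x$ be the vector of its stacked columns and $\Sigma$ the covariance of $x$, so that $\Sigma_{s,t}$ is the cross-covariance of $x_s$ and $x_t$. As in [1], time is periodic and lags are read modulo $T$.

### 3.1 Definition

**Definition 1** (JWSS [1]). We call $X$ *jointly wide-sense stationary* when

- (a) $\mathbf E[x_t]=c\mathbf 1$ for all $t$, with one constant $c$, and
- (b) $\Sigma=h(L_G,L_T)$ for a real non-negative function $h$.

The function $h$ is the *joint power spectral density* (JPSD) of $X$.

### 3.2 Relations to classical definitions

The result to be proved is the following.

**Theorem 1** (Theorem 1 of [1]). *The JWSS processes are exactly the processes that are both MTWSS and MVWSS.*

The two multivariate notions in the statement constrain different features of $\Sigma$. The first concerns how its blocks are arranged.

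**Definition 2** (MTWSS [1]). We call $X$ *multivariate time wide-sense stationary* when

- (a) $\mathbf E[x_t]=c\mathbf 1$ for all $t$, with one constant $c$, and
- (b) $\Sigma$ is block circulant.

The second concerns what each block may be.

**Definition 3** (MVWSS [1]). We call $X$ *multivariate vertex wide-sense stationary* when

- (a) $\mathbf E[x_t]=c_t\mathbf 1$ for all $t$, where $c_t$ may vary with $t$, and
- (b) every block of $\Sigma$ is a graph filter.

*Proof of Theorem 1.* Conditions 1(a) and 2(a) coincide and imply 3(a), so only the covariance is at issue.

Let $\mathcal B$ be the complex vector space of block circulant matrices whose blocks are graph filters. Conditions 2(b) and 3(b) together say that $\Sigma\in\mathcal B$. An element of $\mathcal B$ is determined by $T$ blocks, each a linear combination of the $M$ matrices $P_\lambda$. Hence

$$\dim\mathcal B\le MT.$$

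The $(s,t)$ block of $Q_{\lambda,\omega}$ is $\frac1T e^{j\omega(s-t)}P_\lambda$, a graph filter that depends only on $s-t$ modulo $T$. The $MT$ linearly independent matrices $Q_{\lambda,\omega}$ therefore lie in $\mathcal B$, and so they form a basis of it.

By (1), then, $\Sigma\in\mathcal B$ if and only if $\Sigma=h(L_G,L_T)$ for some $h$. The values of such an $h$ are eigenvalues of a covariance matrix, hence real and non-negative. ∎

Two comments are in order. Neither is needed for the proof.

*Recovering the density.* The explicit form of the JPSD can be read off afterwards. Let $X$ be JWSS, write $\Sigma_{s,t}=\gamma_{s-t}(L_G)$, and take a unit eigenvector $u$ for $\lambda$. Then

$$h(\lambda,\omega)=(f_\omega\otimes u)^*\,\Sigma\,(f_\omega\otimes u)=\frac1T\sum_{s,t}\gamma_{s-t}(\lambda)e^{-j\omega(s-t)}=\sum_{d=0}^{T-1}\gamma_d(\lambda)e^{-j\omega d}.$$

In this indexing, the formula in the arXiv version of [1] has $e^{j\omega(d+1)}$ in place of $e^{-j\omega d}$. That is a harmless misprint, as one sees by trying white noise.

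*The alternate definition.* The count works unchanged if the $M$ projectors $P_\lambda$ are replaced by the $N$ projectors $u_nu_n^*$. It then shows that the joint Fourier basis diagonalizes $\Sigma$ exactly when $\Sigma$ is block circulant and $u_1,\dots,u_N$ diagonalize each of its blocks. This is the counterpart of Theorem 1 for the notion called JWSS-alternate in [1] and adopted in [7].

## 4 Joint Power Spectral Density estimation

The remaining two theorems of [1] concern estimators of $h$. Let $X$ be a zero-mean JWSS process with finite fourth moments. For $i=(n,\tau)$, put

$$\theta_i=(\lambda_n,\omega_\tau),\qquad v_i=f_{\omega_\tau}\otimes u_n,\qquad Y_i=|v_i^*x|^2.$$

The *sample estimator* $\dot h_i$ averages $Y_i$ over $K$ independent realizations of $X$. Given a point $\theta$ and a real window $g$ for which the denominator below is nonzero, the *convolutional estimator* is

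$$\ddot h(\theta)=\sum_i w_i\dot h_i,\qquad w_i=\frac{g(\theta-\theta_i)^2}{\sum_{l}g(\theta-\theta_l)^2}.$$

**Theorem 2** (Theorems 2 and 3 of [1]). *Set $\kappa_i=\mathbf E[Y_i^2]/h(\theta_i)^2$, or $\kappa_i=1$ if $h(\theta_i)=0$.*

- *(a) We have $\mathbf E[\dot h_i]=h(\theta_i)$ and $\mathbf{Var}[\dot h_i]=h(\theta_i)^2(\kappa_i-1)/K$.*
- *(b) If $h$ is $\epsilon$-Lipschitz, then $|\mathbf E[\ddot h(\theta)]-h(\theta)|\le\epsilon\sum_i w_i\|\theta-\theta_i\|_2$.*
- *(c) If the $Y_i$ are pairwise uncorrelated, in particular if the coefficients $v_i^*x$ are independent, then $\mathbf{Var}[\ddot h(\theta)]=\sum_i w_i^2\,\mathbf{Var}[\dot h_i]$.*

The proof is in the appendix. It skips the whitening step of [1] and otherwise follows the same lines.

The constant $\kappa_i$, written $\gamma$ in [1], can vary with the frequency. The hypothesis of (c) is also restrictive: for a real process and real eigenvectors, the coefficients at $\omega$ and $2\pi-\omega$ are complex conjugates, so their $Y_i$ coincide. Identity (2) below gives the variance without that hypothesis.

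## 5 Conclusion

The equivalence between joint and multivariate stationarity rests on two observations. *First, every single-frequency projector satisfies both multivariate covariance conditions. Second, these conditions leave no more parameters than there are such projectors.* Eigenvalue multiplicities lower both numbers equally, which is why they need no separate treatment.

## 6 Appendix

### 6.1 Deferred proof

*Proof of Theorem 2.* Since $x$ is centered, $\mathbf E[Y_i]=v_i^*\Sigma v_i=h(\theta_i)$. For real numbers $a_i$, the statistic $\sum_i a_i\dot h_i$ is the average of $K$ independent copies of $\sum_i a_iY_i$. Therefore

$$\mathbf E\Big[\sum_i a_i\dot h_i\Big]=\sum_i a_ih(\theta_i),\qquad \mathbf{Var}\Big[\sum_i a_i\dot h_i\Big]=\frac1K\sum_{i,l}a_ia_l\,\mathbf{Cov}[Y_i,Y_l]. \tag{2}$$

Taking one $a_i$ equal to $1$ and the rest equal to $0$ gives (a). This includes the case $h(\theta_i)=0$, where $Y_i=0$ almost surely.

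Now take $a_i=w_i$. Under the hypothesis of (c), the terms with $i\ne l$ vanish, which proves (c). Finally, the weights are non-negative and sum to one, so

$$\big|\mathbf E[\ddot h(\theta)]-h(\theta)\big|=\Big|\sum_i w_i\big(h(\theta_i)-h(\theta)\big)\Big|\le\epsilon\sum_i w_i\|\theta-\theta_i\|_2,$$

which is (b). ∎

## List of abbreviations

| Abbreviation | Meaning |
|---|---|
| JPSD | joint power spectral density |
| JWSS | jointly wide-sense stationary |
| MTWSS | multivariate time wide-sense stationary |
| MVWSS | multivariate vertex wide-sense stationary |
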